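\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.88\textwidth}#1\end{minipage}}\end{center}}

\title{On the Need for Unlabeled Target Data in Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

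\begin{document}
\maketitle

\begin{abstract}
We ask how many target points a learner must see to decide which source to transfer from, and to decide when it has sampled enough. Hanneke and Kpotufe (2019) make both decisions adaptively using a free pool of about $(d/\epsilon)\log(1/\epsilon)$ unlabeled target points, for VC dimension $d$ and excess error $\epsilon$. We determine, up to constants, how far this pool can be reduced.

Given $K$ well-sampled sources and $m\geq d\geq\log K$ target points, $n_Q$ of them labeled, the minimax excess error due to not knowing which source transfers is of order
$$\min\Big\{\tfrac{d}{m},\ \sqrt{\tfrac{d\log K}{m\,n_Q}},\ \big(\tfrac{\log K}{n_Q}\big)^{1/(2-\beta_Q)}\Big\},$$
where $\beta_Q$ is the target noise exponent. In particular, labeled and unlabeled target data together can be polynomially better than either alone.

For deciding when to stop, labels do not help. Order $d/\epsilon$ target points are needed for any source budget, even when source and target are identical. At the optimal source budget, the factor $\log(1/\epsilon)$ is needed too. At high accuracy, the lower-bound for choosing and the $d/\epsilon$ lower-bound for stopping already hold for linear classifiers.
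\end{abstract}

\section{Introduction}
A learner rarely knows in advance how well a source distribution $P$ transfers to its target $Q$. Hanneke and Kpotufe \cite{HK19} measure this by a \emph{marginal transfer-exponent} $\gamma$, and show that three decisions can be made almost as well as if $\gamma$ were known: when to stop sampling, how to reweight a source, and which of several sources to use (their Theorems 4, 5 and 6). All three procedures compute, on a pool of unlabeled target points, how much the classifiers that fit the source still disagree. For a class of VC dimension $d$ and excess error $\epsilon$, the analysis asks for a pool of order $(d/\epsilon)\log(1/\epsilon)$, which is treated as free.

If labeled, a pool of that size would be enough to learn a low-noise target with no source at all. Hence these guarantees give little when the target points themselves are scarce, as with patients at a new hospital. The lower-bounds of \cite{HK19} do not say whether the pool is needed, since they fix the marginal $Q_X$, and unlabeled data then carry no information. We give matching upper and lower-bounds, in the worst case over VC classes, and find that choosing and stopping behave differently.

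$\bullet$ {\bf Choice of source.} Suppose one of two sources transfers well, and both are sampled so heavily that a learner who knew the right one would have negligible error. With $m\geq d$ target points, of which $n_Q$ are labeled, the minimax excess error is of order
\begin{equation}\label{eq:intro}
\min\Big\{\frac dm,\ \sqrt{\frac{d}{m\,n_Q}},\ n_Q^{-1/(2-\beta_Q)}\Big\}
\end{equation}
(Theorems \ref{thm:lowchoice} and \ref{thm:upchoice}, which treat $K$ sources). Without labels, order $d/\epsilon$ points are therefore necessary and sufficient. With labels, the two sample sizes can multiply. The lower-bound extends to reweighting (Appendix \ref{app:reweight}).

$\bullet$ {\bf When to stop.} Suppose the source budget would give target error $r\ll\epsilon$ to a learner who knew the transfer parameters. A learner who does not know them, and must be right whenever it stops, needs order
\begin{equation}\label{eq:M}
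M(\epsilon,r)\doteq\frac d\epsilon\left(1+\frac{\log(1/\epsilon)}{\log(2+\epsilon/r)}\right)
\end{equation}
target points. This many are necessary even if all are labeled, and sufficient even if none is (Theorems \ref{thm:lowstop} and \ref{thm:upstop}). When $r$ is of order $\epsilon$, this is the pool size of \cite{HK19}, logarithm included.

Our main construction hides the target on the graphs of random polynomials. The graphs are too thin for a source sample to hit, and it takes order $d$ target points on them to notice that they are there. The construction embeds in linear classifiers on $\R^d$ once $m$, or $1/\epsilon$, exceeds a fixed power of $d$. We leave open the rates for linear classifiers below that range.

\paragraph{Related Work.}
Later work on transfer-exponents has identified limits of adaptation for many sources sharing an optimal classifier \cite{HK22,HX26} and for model selection \cite{HKM23}, and has refined the exponents into moduli of transfer \cite{HK24}. When the target is a mixture of the sources, \cite{MMRSW21} determine the price of unknown mixture weights. These bounds are in terms of labeled samples. Rates in which two sample sizes multiply are known in nonparametric regression under covariate shift \cite{ZY25,Zam26}, where the two samples are the labeled source and the labeled target. In \eqref{eq:intro}, both come from the target.

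Unlabeled data do not improve the minimax transfer rates of \cite{KM21}; see \cite{GBBGTU19} for when they can improve rates in ordinary learning. The closest lower-bound we know on unlabeled target data is that of Ben-David and Urner \cite{BU12}. It bounds the sum of the source and target sample sizes in terms of the size of the domain. Ours bound the target sample alone, in terms of $d$, whatever the source sample size.

Our stopping problem resembles testable learning with distribution shift \cite{KSV24}, where the learner may reject the target, and where exponential lower-bounds are known for monotone functions and convex sets. It also resembles PAC verification, where a verifier needs nearly $d$ samples for a particular class \cite{GRSY21} and order $\sqrt d/\epsilon^2$ for every class \cite{MS23}. A prover may lie, whereas our source is promised to have a target-optimal minimizer. The promise matters, since $M(\epsilon,r)$ is far below $\epsilon^{-2}$ for small $\epsilon$.

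Several tools are borrowed. Hiding information in the values of a random polynomial is Shamir's idea \cite{Sha79}, and sets whose small subsets are all shattered serve a related purpose in property testing \cite{BFH21}. We use Assouad's method \cite{Tsy09} and the truncated second moment method \cite{IS03}. Our procedures combine the confidence sets of \cite{HK19} with pairwise comparisons in the style of Scheff\'e tournaments \cite{DL01}, and their analysis uses standard localization \cite{MN06} and the large ghost sample of \cite{KPW92}.

\section{Setup and Definitions}
Let $\Hyp$ be a class of classifiers $\X\to\{0,1\}$ of VC dimension at most $d$, with the usual measurability properties. For a distribution $D$ of $(X,Y)$ with marginal $D_X$, write $R_D(h)\doteq D(h(X)\neq Y)$ and $\E_D(h)\doteq R_D(h)-\inf_{h'\in\Hyp}R_D(h')$. The learner sees $n_P$ labeled points from each source, a sample $S_Q$ of $n_Q$ labeled points from $Q$, and $n_U$ unlabeled points from $Q_X$, all independent. We set $m\doteq n_Q+n_U$.

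In the lower-bounds, learners may be randomized and improper. By \emph{linear classifiers} we mean the class of all $x\mapsto\ind[\ip vx>0]$ on $\R^d$. Logarithms are natural, $1/0=\infty$, and $c,C$ denote positive constants, universal unless stated otherwise.

\paragraph{Distributional Conditions.} We work under the conditions of \cite{HK19}, with positive noise exponents.

\medskip\noindent{\bf (NC).} $D$ has a risk minimizer $h^*_D\in\Hyp$, and for some $\beta_D\in(0,1]$ and $c_D<\infty$, all $h\in\Hyp$ satisfy $D_X(h\neq h_D^*)\leq c_D\,\E_D(h)^{\beta_D}$.

\medskip\noindent{\bf (RCS).} The source $P$ has a risk minimizer $h_P^*\in\Hyp$ with $\E_Q(h_P^*)=0$.

\begin{definition}
$P$ has {\bf marginal transfer-exponent} $\gamma$, with constant $C_\gamma$, if $Q_X(h\neq h_P^*)^\gamma\leq C_\gamma P_X(h\neq h_P^*)$ for all $h\in\Hyp$. We write $\kappa\doteq\beta_P/((2-\beta_P)\gamma)$.
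\end{definition}

Call $D$ \emph{noiseless} if $R_D(h^*_D)=0$; then (NC) holds with $\beta_D=c_D=1$. Note that (RCS), together with (NC) for $Q$, gives $h_P^*=h_Q^*$ almost surely under $Q_X$. Different sources may still have different minimizers away from the target.

\paragraph{Confidence Sets.}
Let $A_n(\delta)\doteq\frac dn\log\frac{e\max\{n,d\}}d+\frac1n\log\frac1\delta$. For a labeled sample $S$ of size $n$, with empirical risk $\hat R_S$, empirical measure $\hat P_S$ and ERM $\hat h_S$, let
$$V(S,\delta)\doteq\Big\{h\in\Hyp:\ \hat R_S(h)-\hat R_S(\hat h_S)\leq C\sqrt{\hat P_S(h\neq\hat h_S)A_n(\delta)}+CA_n(\delta)\Big\}.$$
Write $\diam V\doteq\sup_{h,h'\in V}Q_X(h\neq h')$. Our upper-bounds use source data only through the following fact.

\begin{lemma}[\cite{HK19}, Lemma 1 and proof of Theorem 4]\label{lem:conf}
Let $S\sim P^n$, let $h_P^*$ be a risk minimizer, and let $\delta\leq1/2$. On an event of probability at least $1-\delta$, we have $h_P^*\in V(S,\delta)$. If $P$ satisfies (NC) and has marginal transfer-exponent $\gamma$, then on the same event $\diam V(S,\delta)\leq C_PA_n(\delta)^\kappa$, where $C_P$ depends only on $\gamma,C_\gamma,\beta_P,c_P$.
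\end{lemma}

\subsection{Examples}
Let $P_1,\dots,P_K$ satisfy (RCS) and have confidence sets $V_1,\dots,V_K$, and suppose $\diam V_\star\leq r$ for an unknown index $\star$. The first two examples show what a lower-bound must avoid. The third is the simplest case of our construction.

\medskip\noindent{\bf Example 1.} (A shared minimizer) If a single classifier is optimal for all sources, it lies in $\bigcap_jV_j$. Any member of this intersection has excess error at most $r$, so no target data are needed.

\medskip\noindent{\bf Example 2.} (A shattered set) Let $\Hyp$ consist of all labelings of $d$ points, and let the sources be noiseless. At each point, predict a label that some source sample gave it. On the support of $Q_X$, this errs only at points missed by source $\star$, whose mass is at most $r$. Again no target data are needed. So, unlike the lower-bounds of \cite{HK19}, ours cannot hold for every class of VC dimension $d$.

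\medskip\noindent{\bf Example 3.} (Rows and columns) On $[0,1]^2$, let $\Hyp$ contain the two constants, the indicators of vertical lines, and the indicators of complements of horizontal lines. Let $P_0$ and $P_1$ be uniform, with constant labels $0$ and $1$. If $Q$ is uniform on a horizontal line and has label $0$, then $P_0$ has $\gamma=C_\gamma=1$, and $P_1$ satisfies (RCS) through the complement of that line. If $Q$ is uniform on a vertical line and has label $1$, the roles are reversed. In both cases a random point of a random line is uniform on the square. Without target data, every learner thus has average error $1/2$.

\section{Lower-Bounds}
We state the lower-bound for sources that are as benign as possible.

\begin{definition}[Multi-source class]
Let $\F_K(\beta_Q)$ be the set of tuples $(P_1,\dots,P_K,Q)$ with the following properties. The target satisfies (NC) with exponent $\beta_Q$ and $c_Q\leq2$. Every source is noiseless, satisfies (RCS), and has marginal transfer-exponent $1$ with some finite constant. At least one source has $C_\gamma\leq2$.
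\end{definition}

For $\ell>0$, define the rate
$$\Psi(\ell)\doteq\min\left\{\Delta,\ \sqrt{\frac{\Delta\,\ell}{n_Q}},\ \Big(\frac{\ell}{n_Q}\Big)^{\frac1{2-\beta_Q}}\right\},\qquad\text{where }\ \Delta\doteq\min\Big\{1,\frac{d+\ell}m\Big\}.$$

\begin{theorem}[Lower-bound for choosing]\label{thm:lowchoice}
Let $d\geq6$ and $2\leq K\leq e^d$. There is a class $\Hyp_0$ of VC dimension at most $d$ for which the following holds. For all $\beta_Q\in(0,1]$, all sample sizes $n_P,n_Q,n_U$, and any learner $\hat h$, some tuple in $\F_K(\beta_Q)$ has
$$\prob\big(\E_Q(\hat h)\geq c\,\Psi(\log K)\big)\geq1/4.$$
The same holds for linear classifiers on $\R^d$ whenever $m\geq d^9$.
\end{theorem}

The bound does not decrease with $n_P$, although ERM on the right source has excess error $\tilde O(d/n_P)$. In the proof (Appendix \ref{app:lower}), the lines of Example 3 become graphs of polynomials, which carry target mass at most of order $d/m$. The positions of the target points then reveal almost nothing, and the learner has to recover about $\log K$ bits from the few noisy labels that fall on the graphs.

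\section{Upper-Bounds}
Algorithm 4 of \cite{HK19} estimates the size of each confidence set on the whole pool, and commits to a source before looking at target labels. We change both steps. Two sources are compared only on the points where their ERMs disagree. Constant accuracy suffices there, which saves the logarithm. Sources that the pool cannot separate are all kept, and the labels decide among them.

Let $\ell\doteq\log(K/\delta)$. Let $S_j$ be the sample from $P_j$, and put $\hat h_j\doteq\hat h_{S_j}$ and $V_j\doteq V(S_j,\delta/(4K))$. Let $T$ be the list of all $m$ target points, and $T_{ij}$ the sublist on which $\hat h_i\neq\hat h_j$. Below, $C_1$ is a large universal constant.

\algbox{Algorithm 1:\\
1. Say that $i$ \emph{eliminates} $j$ if $|T_{ij}|\geq C_1(d+\ell)$ and every $h\in V_i$ agrees with $\hat h_i$ on more than half of $T_{ij}$.\\
2. Let $I$ be the set of indices that are not eliminated.\\
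3. Return a minimizer $\hat h$ of $\hat R_{S_Q}$ over $\{\hat h_j:j\in I\}$ (any member if $n_Q=0$, and $\hat h_1$ if $I$ is empty).}

\begin{theorem}[Upper-bound for choosing]\label{thm:upchoice}
Let $K\geq2$ and $\delta\leq1/2$. Suppose $Q$ satisfies (NC) and all sources satisfy (RCS). Suppose some source $P_\star$ satisfies (NC) and has marginal transfer-exponent $\gamma$, and let $r\doteq C_PA_{n_P}(\delta/(4K))^\kappa$ be the corresponding bound of Lemma \ref{lem:conf}. Then, with probability at least $1-\delta$, Algorithm 1 returns $\hat h$ with
$$\E_Q(\hat h)\leq C\big(r+\Psi(\log(K/\delta))\big),$$
where $C$ depends only on $c_Q$.
\end{theorem}

\begin{remark}[Tightness]
The term $r$ is the source rate in Theorem 6 of \cite{HK19}. Fix $\delta<1/4$. Whenever $r\lesssim\Psi(\log K)$, and so for all large $n_P$, Theorems \ref{thm:lowchoice} and \ref{thm:upchoice} match up to constants. The algorithm uses none of the distributional parameters.
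\end{remark}

\begin{remark}[Labeled and unlabeled data together]
Take $K=2$, $\beta_Q=1/2$, $n_Q=d$, $n_U=d^{5/3}$ and $n_P$ large. The minimax rate is $d^{-2/3}$ with only the labeled target sample, and also $d^{-2/3}$ with only the unlabeled one. With both it is $d^{-5/6}$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:upchoice}]
By Lemma \ref{lem:conf}, with probability at least $1-\delta/4$ we have $h^*_{P_j}\in V_j$ for all $j$, and $\diam V_\star\leq r$. Condition on such source samples. Almost surely, every $h_{P_j}^*$ equals $h_Q^*$ on $T$. Also $\E_Q(\hat h_\star)\leq Q_X(\hat h_\star\neq h_Q^*)\leq r$.

Let $q_j\doteq Q_X(\hat h_j\neq\hat h_\star)$, and let $N_j$ count the points of $T$ where $\hat h_j\neq h_Q^*$. Each of the following holds, for all $j$ at once, with probability at least $1-\delta/4$.
\begin{itemize}
\item[(a)] $|T_{\star j}|\geq mq_j/2-C\ell$, and $N_\star\leq2mr+C\ell$.
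\item[(b)] $R_Q(\hat h_j)-R_Q(\hat h_\star)\leq\hat R_{S_Q}(\hat h_j)-\hat R_{S_Q}(\hat h_\star)+C\sqrt{q_j\ell/n_Q}+C\ell/n_Q$, if $n_Q\geq 1$.
\item[(c)] If $q_j\geq4r$ and $|T_{\star j}|\geq C_1(d+\ell)$, then $\star$ eliminates $j$.
\end{itemize}
Items (a) and (b) follow from Bernstein's inequality and a union bound. For (c), condition on which draws belong to $T_{\star j}$. They are i.i.d.\ from $Q_X(\,\cdot\mid\hat h_j\neq\hat h_\star)$, under which each set $\{h\neq\hat h_\star\}$, $h\in V_\star$, has mass at most $r/q_j\leq1/4$. These sets form a class of VC dimension at most $d$. By uniform convergence \cite{VC71}, on $C_1(d+\ell)$ or more points their empirical masses are all below $1/2$, except with probability $\delta/(4K)$. We now assume (a)--(c).

Suppose $i$ eliminates $j$. Since $h^*_{P_i}\in V_i$, the classifier $h_Q^*$ agrees with $\hat h_i$ on more than half of $T_{ij}$. Hence
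\begin{equation}\label{eq:elim}
N_i<N_j\qquad\text{and}\qquad N_j>C_1(d+\ell)/2.
\end{equation}
So a minimizer of $N_j$ is never eliminated, and $I\neq\emptyset$. Write $\hat h=\hat h_j$ with $j\in I$. As $\star$ does not eliminate $j$, (a) and (c) give
\begin{equation}\label{eq:local}
q_j\leq4r+C\Delta,\qquad\text{and therefore}\qquad\E_Q(\hat h)\leq5r+C\Delta.
\end{equation}

This settles two cases. If $\star\notin I$, then \eqref{eq:elim} and (a) give $\Delta\leq r$, for $C_1$ large enough. If $\ell/n_Q\geq\Delta$, then $\Psi(\ell)=\Delta$.

In the remaining case, $\star\in I$ and $\ell/n_Q<\Delta\leq1$, so that $\ell/n_Q\leq\Psi(\ell)$. By Step 3 and (b),
$$\E_Q(\hat h)\leq r+C\sqrt{q_j\ell/n_Q}+C\ell/n_Q.$$
We have $q_j\leq4r+C\Delta$ by \eqref{eq:local}, and $q_j\leq r+c_Q\E_Q(\hat h)^{\beta_Q}$ by (NC). Since $\sqrt{r\ell/n_Q}\leq r+\ell/n_Q$, it follows that
$$\E_Q(\hat h)\leq C\big(r+\Psi(\ell)\big)+C\sqrt{\min\big\{\Delta,\,c_Q\E_Q(\hat h)^{\beta_Q}\big\}\,\ell/n_Q}.$$
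If the first summand is the larger one, we are done. Otherwise $\E_Q(\hat h)$ is at most a constant times each of $\sqrt{\Delta\ell/n_Q}$ and $(c_Q\ell/n_Q)^{1/(2-\beta_Q)}$. Together with \eqref{eq:local}, this covers all three terms of $\Psi(\ell)$.
\end{proof}

\section{Minimizing Sampling Cost}
We now turn to the setting of \cite[Section 6]{HK19}, with a single source. A \emph{procedure} adaptively draws labeled source points and labeled or unlabeled target points, and may at any time stop and return a classifier. We count every target point it draws.

\begin{definition}
A pair $(P,Q)$ is {\bf admissible} if it satisfies (RCS), satisfies (NC) with $\beta_P=\beta_Q=1$, and has $\gamma=1$, with arbitrary finite constants. A procedure is {\bf $(\epsilon,\delta)$-sound} if, on every admissible pair, the probability that it returns $\hat h$ with $\E_Q(\hat h)>\epsilon$ is at most $\delta$. It {\bf stops within $(n_P,m)$} on a pair if, with probability at least $3/4$, it returns after at most $n_P$ source draws and $m$ target draws.
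\end{definition}

Algorithm 2 of \cite{HK19} is sound, as is any procedure with the guarantee of their Theorem 4. Recall $M(\epsilon,r)$ from \eqref{eq:M}. The next two theorems are proved in Appendix \ref{app:stop}.

\begin{theorem}[Lower-bound for stopping]\label{thm:lowstop}
Let $d\geq6$.
\begin{itemize}
\item[(i)] There is a class $\Hyp_1$ of VC dimension at most $d$ for which the following holds. Let $\epsilon\leq1/16$, $\gamma\geq1$, $\beta_P\in(0,1]$ and $n_P\geq d$. There is a pair $(P,Q)$ satisfying (RCS) and (NC), with these exponents, $\beta_Q=C_\gamma=1$ and $c_P=c_Q=2$, such that an $(\epsilon,1/20)$-sound procedure can stop within $(n_P,m)$ on $(P,Q)$ only if
$$m\geq c\,M(\epsilon,r),\qquad\text{where }\ r\doteq\Big(\frac d{n_P}\log\frac{en_P}d\Big)^\kappa.$$
If $\gamma=\beta_P=1$, the pair has $P=Q$.
\item[(ii)] For linear classifiers on $\R^d$, let $\epsilon\leq d^{-10}$ and let $n_P$ be arbitrary. Suppose an $(\epsilon,1/20)$-sound procedure stops within $(n_P,m)$ on every admissible pair with a noiseless source, $C_\gamma=1$ and $c_Q=2$. Then $m\geq c\,d/\epsilon$.
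\end{itemize}
\end{theorem}

A variant of the stopping rule of \cite{HK19} attains the bound in (i) with no target labels. Its confidence sets are nested, so that one pool serves all rounds without a union bound.

\algbox{Algorithm 2:\\
0. Draw a pool $U$ of $m$ unlabeled target points, and let $W_0\doteq\Hyp$.\\
1. For $i=1,2,\dots$\\
2. \quad Draw a fresh source sample $S_i$ of size $2^i$, and let $W_i\doteq W_{i-1}\cap V(S_i,\delta/(4i^2))$.\\
3. \quad If $W_i\neq\emptyset$ and all $h,h'\in W_i$ disagree on fewer than $\epsilon m/2$ points of $U$, return any $\hat h\in W_i$.}

\begin{theorem}[Upper-bound for stopping]\label{thm:upstop}
Let $\epsilon,\delta\leq1/4$. If $m\geq(8/\epsilon)\log(4/\delta)$, then on every pair satisfying (RCS), Algorithm 2 returns $\hat h$ with $\E_Q(\hat h)>\epsilon$ with probability at most $\delta$.

Suppose also that $P$ satisfies (NC) and has marginal transfer-exponent $\gamma$. For $n_P\geq4$ let $r\doteq C_P'A_{n_P}(\delta)^\kappa$, where $C_P'$ is a suitable constant depending only on $\gamma,C_\gamma,\beta_P,c_P$. If
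$$r\leq\epsilon/32\qquad\text{and}\qquad m\geq C\Big(M(\epsilon,r)+\frac1\epsilon\log\frac1\delta\Big),$$
then with probability at least $1-\delta$ the algorithm returns after at most $n_P$ source draws.
\end{theorem}

For fixed $\delta$, the values of $r$ in the two theorems differ by a constant factor, and so do the two bounds on $m$. The source budget of \cite[Theorem 4]{HK19} corresponds to $r\asymp\epsilon$, where $M\asymp(d/\epsilon)\log(1/\epsilon)$. Their pool size is therefore optimal at that budget. A polynomially larger source sample, with $r\leq\epsilon^{1+c}$, removes the logarithm. No source budget removes more.

\begin{remark}[The cost of adaptation]
On the pair of Theorem \ref{thm:lowstop}(i), a learner who knows the parameters needs no target data, while ERM on the target alone needs $O((d/\epsilon)\log(1/\epsilon))$ points. So if an unlabeled target point costs as much as a labeled one, a sound procedure saves at most a logarithmic factor by using the source. This is so even if source data are free and $P=Q$. In contrast, at the same noise level, $O(1/\epsilon)$ labeled points suffice to choose between two well-sampled sources, by Theorem \ref{thm:upchoice}.
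\end{remark}

\appendix

\section{Additional Results: Reweighting}\label{app:reweight}
In \cite[Theorem 5]{HK19}, the learner has one source $P$ and a family of weight functions $f$, and competes with the best reweighted source $P_f$, defined by $dP_f=f\,dP$. Our lower-bound applies already to two bounded weights.

\begin{proposition}
Let $d\geq6$. There are a class of VC dimension at most $d$ and two weights $f_1,f_2$ with values in $\{0,2\}$ for which the following holds. For all $\beta_Q\in(0,1]$, all sample sizes and any learner $\hat h$, some pair $(P,Q)$ with $(P_{f_1},P_{f_2},Q)\in\F_2(\beta_Q)$ has $\prob(\E_Q(\hat h)\geq c\,\Psi(\log2))\geq1/4$.
\end{proposition}
\begin{proof}
Take $\Hyp_0$ with $K=2$, and append to $x$ a tag in $\{1,2\}$ that the classifiers of the class ignore. Let $P$ draw a uniform tag $j$ and then a point from $P_j$, and give all target points tag $1$. With $f_j\doteq2\cdot\ind[\text{tag}=j]$ we have $P_{f_j}=P_j$. Since $n_P$ draws from $P$ can be simulated from $n_P$ draws from each $P_j$, Theorem \ref{thm:lowchoice} applies.
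\end{proof}

\section{Lower-Bounds Proofs}\label{app:lower}
Fix an integer $s\geq1$ and $\sigma\in(0,1)$. For $a\in\R^s$ let $f_a(z)\doteq\sum_{i=0}^{s-1}a_iz^i$. Let $Z,\xi$ be independent and uniform on $[-1,1]$. For $a\in[-1,1]^s$, define the exact and the blurred graph measures
$$\mu_a\doteq\text{law of }(Z,f_a(Z)),\qquad\nu_a\doteq\text{law of }(Z,f_a(Z)+\sigma\xi).$$
Both live in the box $B\doteq[-1,1]\times[-2s,2s]$. If $\lambda$ is the uniform law on $B$, then
\begin{equation}\label{eq:density}
\nu_a\leq(2s/\sigma)\,\lambda.
\end{equation}
When $a$ is random, $s$ points do not distinguish the two measures.

\begin{lemma}\label{lem:hide}
Let $n\leq s$ and let $a$ be uniform on $[-1,1]^s$. Given $a$, draw $n$ independent points, each from $\mu_a$ or from $\nu_a$ according to a fixed pattern. The laws of the sample under any two patterns are within total variation $6^s\sqrt\sigma$.
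\end{lemma}
\begin{proof}
Condition on the variables $(Z_i,\xi_i)_{i\leq n}$. The two samples are $(Z_i,f_a(Z_i)+e_i)_i$ and $(Z_i,f_a(Z_i)+e_i')_i$, with $|e_i'-e_i|\leq\sigma$. Let $f_b$ be the Lagrange polynomial with $f_b(Z_i)=e_i'-e_i$. The second sample is the first with $a$ replaced by $a+b$, and the laws of $a$ and $a+b$ are within total variation $\min\{1,\|b\|_1\}\leq\|b\|_1^{1/2}$.

The $\ell_1$ norm of coefficients is submultiplicative, so
$$\|b\|_1^{1/2}\leq\sqrt\sigma\sum_{i\leq n}\prod_{j\neq i}\Big(\frac2{|Z_i-Z_j|}\Big)^{1/2}.$$
For every $z\in[-1,1]$ we have $\expec|z-Z|^{-1/2}=\sqrt{1+z}+\sqrt{1-z}\leq2$. Conditioning on $Z_i$ in the $i$-th term gives $\expec\|b\|_1^{1/2}\leq n(2\sqrt2)^{n-1}\sqrt\sigma\leq6^s\sqrt\sigma$.
\end{proof}

We map $B$ into $\R^{3s}$ by
$$\phi(z,w)\doteq(1,z,\dots,z^{2s-2},\ w,wz,\dots,wz^{s-1},\ w^2),$$
and from now on $\mu_a,\nu_a,\lambda$ denote the images under $\phi$. Let $\varrho\doteq\sup_B\|\phi\|_2$. We use three facts. The first coordinate of $\phi$ is $1$. For each $a$ there is a nonzero $v_a\in\R^{3s}$ with $\ip{v_a}{\phi(z,w)}=(w-f_a(z))^2$. Finally, $\lambda$ and $\nu_a$ give mass zero to every hyperplane through the origin, since a nonzero polynomial vanishes on a null set.

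\begin{proof}[Proof of Theorem \ref{thm:lowchoice}]
We treat $\Hyp_0$ and linear classifiers together.

\medskip\emph{- Parameters.} Set
$$k\doteq\min\{\lfloor\log_2K\rfloor,\lfloor d/6\rfloor\},\quad D\doteq\Big\lfloor\frac d{6k}\Big\rfloor,\quad s\doteq\max\{1,\lceil\log_2D\rceil\},\quad g\doteq\Big\lfloor\frac Ds\Big\rfloor,\quad\sqrt\sigma\doteq\frac{12^{-s}}{32}.$$
Then $k\geq(\log K)/12$, $d/24\leq skg\leq d/6$, and $1\leq g\leq2^s\leq d/3$. Using $s\,144^s\leq256^s$, we get
\begin{equation}\label{eq:sigma}
g\,6^s\sqrt\sigma\leq1/32\qquad\text{and}\qquad14s/\sigma\leq3d^8.
\end{equation}
Let $\bar t\doteq\min\{1,skg/(100m)\}$, so that $\bar t\geq\Delta/4800$. For a small universal $c_1$, put
$$\epsilon\doteq c_1\Psi(\log K),\qquad t\doteq\min\{\bar t,2\epsilon^{\beta_Q}\},\qquad\tau\doteq\epsilon/t.$$
The first term of $\Psi$ gives $\epsilon\leq\bar t/2$, and hence $\tau\leq1/2$. The other two give
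\begin{equation}\label{eq:labels}
n_Qt\tau^2=n_Q\max\{\epsilon^2/\bar t,\ \epsilon^{2-\beta_Q}/2\}\leq k/128.
\end{equation}

\emph{- Cells and the class $\Hyp_0$.} Take $kg$ disjoint sets of $6s$ coordinates of $\R^d$. Each spans a subspace, whose nonzero points form a \emph{cell}. We write a point of a cell as $(x^0,x^1)\in\R^{3s}\times\R^{3s}$, and we group the cells into $k$ \emph{blocks} of $g$ cells.

A classifier of $\Hyp_0$ vanishes outside the cells. On each cell separately, it equals some $y\in\{0,1\}$, except that it may be flipped on $\{x^y\in\Gamma\}$ for one hyperplane $\Gamma$ through the origin of $\R^{3s}$. For a fixed cell and a fixed $y$, the components $x^y$ of a shattered set of two or more points are linearly independent and lie in a hyperplane, so there are at most $3s-1$ of them. A union of two classes of VC dimension at most $3s-1$ has VC dimension at most $2(3s-1)+1\leq6s$. Summing over cells, $\Hyp_0$ has VC dimension at most $6skg\leq d$.

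\medskip\emph{- The target.} The hidden parameters are $\theta\in\{0,1\}^k$ and, for each cell, two vectors $a^0,a^1\in[-1,1]^s$. With probability $1-t$, the target $Q$ outputs the origin with label $0$. Otherwise it picks a uniform cell, say in block $b$. Writing $y=\theta_b$, it then draws independently
$$x^y\sim\nu_{a^y},\qquad x^{1-y}\sim\mu_{a^{1-y}},\qquad Y\text{ with }\prob(Y=y)=(1+\tau)/2.$$

\emph{- The sources.} We index the sources by $j\in\{0,1\}^k$, repeating one of them if $K>2^k$. The \emph{ideal source} $\bar P_j$ picks a uniform cell, say in block $b$. Writing $y=j_b$, it draws independently $x^y\sim\lambda$ and $x^{1-y}\sim N(0,\varrho^2I)$, and outputs label $y$. It does not depend on the hidden parameters.

Define $h_j^*$ cell by cell, again with $y=j_b$. If $j_b=\theta_b$, let $h_j^*$ be the constant $y$; in the linear case, use the linear form $(2y-1)x^y_1$. If $j_b\neq\theta_b$, then $\ip{v_{a^y}}{x^y}=0$ almost surely under the target, and we let $h_j^*$ be $y$ flipped on this hyperplane. In the linear case, use instead the form
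$$(2y-1)\big(\ip{v_{a^y}}{x^y}-\omega x_1^y\big),$$
for a small $\omega\in(0,1/2)$. Cells use disjoint coordinates, so these forms combine into one linear classifier.

In all cases, $h_j^*=\theta_b$ on block $b$, $Q_X$-almost surely, so $h_j^*$ is a Bayes classifier for $Q$. Under $\bar P_j$, up to a null set, it can err only on the strips $(w-f_{a^y}(z))^2\leq\omega$, so $R_{\bar P_j}(h_j^*)\leq\sqrt\omega$.

The actual source $P_j$ draws $X$ from $(1-\omega)\bar P_{j,X}+\omega Q_X$ and labels it by $h_j^*$. It is within total variation $2\sqrt\omega$ of $\bar P_j$. We choose $\omega$ so that $2Kn_P\sqrt\omega\leq1/28$.

\medskip\emph{- Membership in $\F_K(\beta_Q)$.} Every $P_j$ is noiseless, satisfies (RCS), and has $\gamma=1$ with constant $1/\omega$. Take $h_Q^*=h_\theta^*$. All classifiers of either class vanish at the origin, so $\E_Q(h)=\tau Q_X(h\neq h_Q^*)\leq\epsilon$. Thus (NC) holds:
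$$Q_X(h\neq h_Q^*)=t\,\E_Q(h)/\epsilon\leq t\,(\E_Q(h)/\epsilon)^{\beta_Q}\leq2\,\E_Q(h)^{\beta_Q}.$$

It remains to show that $P_\theta$ has $C_\gamma\leq2$. Fix a cell in block $b$, let $y=\theta_b$, and let $Q'$ and $P'$ be the laws of $X$ given this cell under $Q$ and $\bar P_\theta$. As $1-\omega\geq1/2$, it suffices to show that every $h$ in the class has
\begin{equation}\label{eq:cell}
t\,Q'(h\neq y)\leq P'(h\neq y).
\end{equation}

Let $h\in\Hyp_0$. If $h$ is $y$, possibly flipped on $\{x^y\in\Gamma\}$, then $Q'(h\neq y)=0$ because $\nu_{a^y}(\Gamma)=0$. If $h$ is $1-y$, possibly flipped on $\{x^{1-y}\in\Gamma\}$, then $P'(h\neq y)=1$ because $x^{1-y}$ is Gaussian under $P'$.

Now let $h$ be linear, with weights $(v^0,v^1)$ on the cell. Suppose $y=0$, and let $F\doteq\{x^0:\ip{v^0}{x^0}+\varrho\|v^1\|_2>0\}$. Under $Q'$ we have $\|x^1\|_2\leq\varrho$, so $h(x)=1$ implies $x^0\in F$. By \eqref{eq:density}, $Q'(h=1)\leq(2s/\sigma)\lambda(F)$. Under $P'$, we have $h(x)=1$ whenever $x^0\in F$ and $\ip{v^1}{x^1}\geq\varrho\|v^1\|_2$. These events are independent, and the second has probability at least $\prob(N(0,1)\geq1)>1/7$. Hence
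$$Q'(h\neq y)\leq(14s/\sigma)\,P'(h\neq y).$$
For $y=1$ the same argument applies with $F\doteq\{x^1:\ip{v^1}{x^1}-\varrho\|v^0\|_2\leq0\}$. If $m\geq d^9$, then $t\leq d^{-8}/600$, and \eqref{eq:cell} follows from \eqref{eq:sigma}.

\medskip\emph{- Testing one bit.} Draw all hidden parameters independently and uniformly, and give the learner samples from the ideal sources. These samples are independent of everything else, so we treat them as internal randomness. Fix a block $b$, and let $X'$ be a fresh draw from $Q_X$ conditioned on that block. Given the other bits of $\theta$, we compare the laws of the target data and $X'$ under $\theta_b=0$ and $\theta_b=1$.

The assignment of draws to cells has the same law in both cases. Given the assignment, labels are independent of positions. The KL-divergence between the two laws of assignment and labels is
$$n_Q\,\frac tk\,\tau\log\frac{1+\tau}{1-\tau}\leq\frac{4n_Qt\tau^2}k\leq\frac1{32}$$
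by \eqref{eq:labels}, so their total variation is at most $1/8$ by Pinsker's inequality.

Since $mt\leq skg/100$, the probability that some cell of block $b$ receives $s$ or more of the $m$ target points is at most
\begin{equation}\label{eq:overflow}
g\binom ms\Big(\frac t{kg}\Big)^s\leq\Big(\frac{2emt}{skg}\Big)^s\leq\frac1{16}.
\end{equation}
Otherwise each cell of the block holds at most $s$ points, including $X'$. Apply Lemma \ref{lem:hide} to both components of each of the $g$ cells. By \eqref{eq:sigma}, the two conditional laws of the positions are within total variation $1/16$.

In all, the two laws are within total variation $1/8+1/16+1/16=1/4$. Therefore $\prob(\hat h(X')\neq\theta_b)\geq3/8$.

\medskip\emph{- Conclusion.} Let $\Loss\doteq Q_X(\hat h\neq h_Q^*\mid X\neq0)\in[0,1]$, so that $\E_Q(\hat h)\geq\tau t\Loss=\epsilon\Loss$. Averaging over blocks gives $\expec\Loss\geq3/8$, whence $\prob(\Loss\geq1/8)\geq2/7$. Replacing the ideal sources by the actual ones lowers this probability by at most $1/28$. So for some value of the hidden parameters, $\prob(\E_Q(\hat h)\geq\epsilon/8)\geq1/4$.
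\end{proof}

\section{Proofs for Sampling Costs}\label{app:stop}

\begin{proof}[Proof of Theorem \ref{thm:lowstop}(i)]
To capture the logarithm we use graphs over finite fields, whose mass can be tuned to the source budget.

\medskip\emph{- The class.} For each power of two $q$, let $\X_q\doteq\mathbb F_q^d\times\mathbb F_q$, and for $a\in\mathbb F_q^d$ let $G_a\doteq\{(z,\ip az):z\in\mathbb F_q^d\}$. The domain is the disjoint union of the sets $\X_q$ and one more point $x_\circ$. The class $\Hyp_1$ consists of $0$ and the indicators of all the sets $G_a$. A shattered set of two or more points lies in one graph and has linearly independent $z$-components, so the VC dimension is at most $d$.

Let $q$ be the least power of two with $q\geq\max\{1/\epsilon,C_2/r\}$, for a universal $C_2\geq4$ chosen below, and let $N\doteq q^d$. Let $u$ be the uniform law on $\X_q$, and put $\chi_a\doteq q\ind_{G_a}-1$. As $u(G_a)=1/q$ and $u(G_a\cap G_{a'})=1/q^2$ for $a\neq a'$, the $N$ functions $\chi_a$ are centered and orthogonal in $L^2(u)$, with squared norm $q-1$.

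\medskip\emph{- The distributions.} Let $D(\pi,\tau)$ output $(x_\circ,0)$ with probability $1-\pi$, and otherwise draw $X\sim u$ and an independent $Y\sim\mathrm{Ber}((1-\tau)/2)$. The pair in the theorem is
$$Q\doteq D(1,1/2),\qquad P\doteq D(\pi,\tau),\qquad\text{with }\ \pi\doteq q^{1-\gamma},\quad\tau\doteq\tfrac12q^{-\gamma(1-\beta_P)/\beta_P}.$$
Both have Bayes classifier $0$. For $h=\ind_{G_a}$ with $G_a\subset\X_q$, we have
$$Q_X(h\neq0)=q^{-1}=2\E_Q(h),\qquad P_X(h\neq0)=q^{-\gamma}=(2\E_P(h))^{\beta_P}.$$
All other classifiers vanish on both supports. So the pair has the stated parameters, and $P=Q$ if $\gamma=\beta_P=1$.

For $a\in\mathbb F_q^d$, define alternatives by
$$\frac{dP_a}{dP}(x,y)\doteq1+\frac{5\tau}{q-1}\,y\,\chi_a(x),\qquad\frac{dQ_a}{dQ}(x,y)\doteq1+16\epsilon\,y\,\chi_a(x).$$
Under $P_a$, the odds of label $1$ are below $1$ off $G_a$, and equal $(1+5\tau)(1-\tau)/(1+\tau)>1$ on $G_a$. The signed measure $Q_a(\cdot,1)-Q_a(\cdot,0)$ has $u$-density $4\epsilon\chi_a-1/2$. This is at most $-1/2$ off $G_a$, and at least $2\epsilon q$ on $G_a$, since $\epsilon q\geq1$. Thus $\ind_{G_a}$ is the Bayes classifier of both $P_a$ and $Q_a$, with no ties. The supports are finite, and that of $P_{a,X}$ contains that of $Q_{a,X}$. So $(P_a,Q_a)$ is admissible.

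\medskip\emph{- One classifier suits few alternatives.} By the bounds on this density, every classifier $h$, in the class or not, has
$$\E_{Q_a}(h)\geq\tfrac12\,u(\{h=1\}\setminus G_a)+2\epsilon\,u(h=0\mid G_a).$$
If $\E_{Q_a}(h)\leq\epsilon$, then $u(h=1\mid G_a)\geq1/2$ and $u(h=1)\leq2\epsilon+1/q\leq1/4$. Hence $\int h\chi_a\,du\geq1/4$. By Bessel's inequality, this happens for at most $16q$ values of $a$.

\medskip\emph{- KL bounds.} Bounding KL by $\chi^2$ gives $\mathrm{KL}(P_a\|P)\leq25\pi\tau^2/q\leq7q^{-1/\kappa}$. The ratio $dQ_a/dQ$ exceeds $1$ only on $G_a\times\{1\}$. There it is at most $17\epsilon q$, and this set has $Q_a$-mass at most $5\epsilon$. Let $\Pi\doteq P^{n_P}\times Q^m$ and $\Pi_a\doteq P_a^{n_P}\times Q_a^m$. Then
$$\mathrm{KL}(\Pi_a\|\Pi)\leq J\doteq7n_Pq^{-1/\kappa}+5m\epsilon\log(17\epsilon q).$$

Let $L_a\doteq d\Pi_a/d\Pi$ and $\eta\doteq\max_a\Pi_a(L_a>\sqrt N)$. From $x\log(1/x)\leq1-x$ and Pinsker's inequality, $\expec_{\Pi_a}(\log L_a)_-\leq\expec_\Pi(1-L_a)_+\leq\sqrt{J/2}$. Markov's inequality applied to $(\log L_a)_+$ then gives
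\begin{equation}\label{eq:eta}
\eta\leq\frac{2\,(J+\sqrt{J/2})}{d\log q}.
\end{equation}

\emph{- The mixture of alternatives.} Let $\bar L\doteq\frac1N\sum_aL_a\ind[L_a\leq\sqrt N]$. Orthogonality gives $\expec_\Pi L_aL_{a'}=1$ for $a\neq a'$. So $\expec_\Pi\bar L^2\leq1+N^{-1/2}$, while $\expec_\Pi\bar L\geq1-\eta$. The total variation between $\Pi$ and $\frac1N\sum_a\Pi_a$ is therefore at most
$$\expec_\Pi(1-\bar L)_+\leq\big(2\eta+N^{-1/2}\big)^{1/2}.$$

Let $E$ be the event that the procedure returns within the budget, so that $\Pi(E)\geq3/4$. This event, and the output on it, are determined by $n_P$ source draws, $m$ labeled target draws and the internal randomness. Splitting on whether $L_a>\sqrt N$, we have
$$\frac1N\sum_a\Pi_a\big(E,\ \E_{Q_a}(\hat h)\leq\epsilon\big)\leq\eta+\frac1{\sqrt N}\sum_a\Pi\big(E,\ \E_{Q_a}(\hat h)\leq\epsilon\big)\leq\eta+\frac{16q}{\sqrt N}.$$
Soundness on the alternatives now gives
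$$\frac1{20}\geq\frac34-\big(2\eta+N^{-1/2}\big)^{1/2}-\eta-\frac{16q}{\sqrt N}.$$
As $q\geq16$ and $d\geq6$, this forces $\eta>1/100$. By \eqref{eq:eta} and $d\log q\geq1$, we get $J\geq c_0\,d\log q$, for a universal $c_0$ that does not depend on $C_2$.

\medskip\emph{- The source term is small.} Let $n\doteq n_P/d\geq1$. We have $\kappa\leq1$ and $r^{-1/\kappa}=n/\log(en)\geq\sqrt n/2$. So $q\geq4/r$ implies $\log q\geq(\kappa/2)\log(en)$. Also $C_2^{-1/\kappa}\leq\kappa/C_2$. Therefore
$$7n_Pq^{-1/\kappa}\leq7C_2^{-1/\kappa}d\log(en)\leq(14/C_2)\,d\log q.$$
Taking $C_2\geq28/c_0$ leaves
$$m\geq\frac{c_0}{10}\cdot\frac d\epsilon\cdot\frac{\log q}{\log(17\epsilon q)}.$$
The last ratio is at least $1/2$, because $17\epsilon\leq q$. It is also at least $c\log(1/\epsilon)/\log(2+\epsilon/r)$, because $1\leq\epsilon q\leq2\max\{1,C_2\epsilon/r\}$. Hence $m\geq c\,M(\epsilon,r)$.
\end{proof}

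\begin{proof}[Proof of Theorem \ref{thm:lowstop}(ii)]
Take $s,g,\sigma$ and the cells from the proof of Theorem \ref{thm:lowchoice}, with $k=1$. We use only the component $x^0$ of each cell, and set $x^1=0$. Let $t\doteq64\epsilon$, and suppose for contradiction that $m\leq sg/(100t)$. Give each cell an independent uniform $a\in[-1,1]^s$.

Let $P^0$ pick a uniform cell, draw $x^0\sim\lambda$, and output label $1$. Both targets $Q^0$ and $Q^1$ output the origin with label $0$ with probability $1-t$. Otherwise they pick a uniform cell and a label $Y\sim\mathrm{Ber}(3/4)$. Then $Q^0$ draws $x^0\sim\nu_a$, whereas $Q^1$ draws $x^0\sim\nu_a$ if $Y=1$ and $x^0\sim\mu_a$ if $Y=0$. Let $P^1\doteq(1-\omega)P^0+\omega Q^1$, where $\omega\in(0,1)$ satisfies $n_P\omega\leq1/100$.

The pair $(P^0,Q^0)$ is admissible, with a noiseless source, $c_Q=2$, and optimal classifier $\ind[x^0_1>0]$ on each cell. It has $C_\gamma=1$ by \eqref{eq:density}, since \eqref{eq:sigma} gives $2st/\sigma\leq28\,d^8\epsilon\leq1$. The pair $(P^1,Q^1)$ is admissible with $C_\gamma=1/\omega$, since the linear classifier equal to $\ind[\ip{v_a}{x^0}>0]$ on each cell has zero risk under both.

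Let $E$ be the event that the procedure returns within the budget. Let $(X',Y')$ be a fresh target draw conditioned on $X'\neq0$, and let $p_i$ be the probability of $E\cap\{\hat h(X')\neq Y'\}$ under the random pair $(P^i,Q^i)$. Under $Q^0$ every classifier errs on $(X',Y')$ with probability at least $1/4$, so $p_0\geq3/16$. Under $Q^1$ the optimal risk is zero, so soundness gives $p_1\leq\epsilon/t+1/20<0.07$.

On the other hand, the cells and labels of the target draws have the same law in both cases. By \eqref{eq:overflow}, Lemma \ref{lem:hide} and \eqref{eq:sigma},
$$|p_0-p_1|\leq1/16+1/32+n_P\omega<0.11.$$
This contradicts $p_0-p_1>0.1175$. So $m>sg/(6400\epsilon)\geq c\,d/\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upstop}]
Draw all the samples $S_i$ in advance. With probability at least $1-\delta/2$, the event of Lemma \ref{lem:conf} holds for every $i$. Condition on such samples. Then $h_P^*\in W_i$ for all $i$, and the sets $W_i$ do not depend on $U$.

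\medskip\emph{- Soundness.} By (RCS), every $h\in W_i$ has $\E_Q(h)\leq\diam W_i$. Let $F_i$ be the event that the test in Step 3 holds for $W_i$. If $\diam W_i>\epsilon$, fix $h,h'\in W_i$ with $Q_X(h\neq h')>\epsilon$. A Chernoff bound for this one pair gives $\prob(F_i)\leq e^{-\epsilon m/8}\leq\delta/4$. The sets $W_i$ decrease, so the events $F_i$ increase. Hence the union of the $F_i$ with $\diam W_i>\epsilon$ also has probability at most $\delta/4$.

\medskip\emph{- Stopping.} Let $i$ be the largest index with $2^{i+1}\leq n_P$. The first $i$ rounds use fewer than $n_P$ source draws. Since $2^i>n_P/4$ and $\log(4i^2)\leq C\log(en_P)$, we have $A_{2^i}(\delta/(4i^2))\leq CA_{n_P}(\delta)$. So $\diam W_i\leq r$ for a suitable $C_P'$.

Let $\mathcal A$ be the family of sets $\{h\neq h'\}$ with $h,h'\in W_i$. Put $j\doteq\epsilon m/2$ and $\Lambda\doteq\lfloor\epsilon/(16r)\rfloor\geq2$. The event $F_i$ fails only if some set of $\mathcal A$ contains at least $j$ points of $U$. Extend $U$ by a ghost sample to $N\doteq4m\Lambda$ points in all. A fixed set of $\mathcal A$ contains at most $Nr\leq j/2$ ghost points in expectation, and so at most $j$ with probability at least $1/2$. Thus $\prob(F_i^c)$ is at most twice the probability that some set of $\mathcal A$ contains at least $j$ points of $U$ and at most $j$ ghost points.

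Condition on the $N$ points, and choose at random which $m$ of them form $U$. By Sauer's lemma, $\mathcal A$ has at most $(eN/d)^{2d}$ traces on these points. For a trace of size $n$, the event above requires at least $l\doteq\lceil\max\{j,n/2\}\rceil$ of its points to lie in $U$. This has probability at most $\binom nl(m/N)^l\leq4^l(4\Lambda)^{-l}\leq\Lambda^{-j}$. Hence
$$\prob(F_i^c)\leq2\,(4em\Lambda/d)^{2d}\,\Lambda^{-\epsilon m/2}.$$
With $x\doteq\epsilon m/d$, the right side is at most $\delta/2$ as soon as
$$\frac x2\geq2+\frac{2\log(4ex)+2\log(1/\epsilon)+d^{-1}\log(4/\delta)}{\log\Lambda}.$$
Since $\log\Lambda\geq c\log(2+\epsilon/r)$, this holds under the assumption on $m$, for $C$ large enough.
\end{proof}

\end{document}
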